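# A Short Proof of Abdulal's Limit Theorem for the Kernel Estimate of the Mode

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\theta_n$ maximize a kernel density estimate with kernel $K$ and bandwidth $a_n$, computed from a stationary uniform mixing sequence. Abdulal (1986) showed that $\sqrt{na_n^3}\,(\theta_n-\theta)$ is asymptotically normal, where $\theta$ is the mode of the marginal density $f$. We give a short, self-contained proof under the hypotheses used in the original argument:

- the square roots of the mixing coefficients are summable, and pairs of observations have bounded densities;
- $f$ has three bounded derivatives and a unique, nondegenerate mode;
- $K$ is a smooth symmetric density of finite variance;
- $na_n^6\to\infty$ and $na_n^7\to0$.

The proof needs no blocks, no Fourier representation of the estimate and no uniform convergence of its second derivative. When $K''$ is square integrable, it allows $na_n^5\to\infty$ in place of $na_n^6\to\infty$.

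AMS Subject Classification: 62G05, 60F05

Keywords: Kernel Estimate, Density Derivative, Mode, Uniform Mixing, Asymptotic Normality.

## 1. Introduction

Central limit theorems for kernel density estimates from dependent data were obtained by Bradley (1983) under a maximal correlation condition, and by Abdulal and Siddiqui (1986) under uniform mixing. The traditional proofs divide the sample into large and small blocks. Versions of Lindeberg's method avoid the blocks; see Rio (1995), Coulon-Prieur and Doukhan (2000), El Machkouri (2011) and especially Bardet, Doukhan, Lang and Ragache (2008).

For independent data, Parzen (1962) proved the asymptotic normality of the sample mode by writing $\theta_n-\theta=-f_n'(\theta)/f_n''(\theta_n^*)$. Because $\theta_n^*$ is random, he needed the uniform convergence of $f_n''$, which he obtained by Fourier inversion. Eddy (1980) and Romano (1988) reached smaller bandwidths through the weak convergence of a rescaled process. Abdulal (1986) carried Parzen's argument over to uniform mixing, using a blocking argument from Abdulal and Siddiqui (1986). Hwang and Shin (2016) treated $\psi$-weakly dependent data.

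This paper gives a simpler proof of the main result, Theorem 3, of Abdulal (1986), under the assumptions summarized in the abstract and listed in Theorem 2 below. The original statement has three misprints, and it omits two hypotheses that its proof uses. We prove the corrected statement. Remarks 2 and 3 identify the corrections and show that neither hypothesis can simply be dropped.

The shortest earlier route known to us is Parzen's argument combined with the method of Bardet et al. (2008). We shorten both parts.

1. The uniform convergence theorem for $f_n''$ is eliminated. We use only the variance of $f_n''$ at a fixed point. One integration against the weight $(1+u^2)^{-1}$ then controls $f_n'$ at any random point (Lemma 3).
2. Gaussian replacement and its Taylor remainders are not needed to handle the dependence. The exact identity (7) reduces the problem to independent observations.

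The second step streamlines known ideas. Its covariances are those of Lemma 3 in Bardet et al. (2008), their expansion over the past follows Rio (1995) and Coulon-Prieur and Doukhan (2000), and the resulting bound resembles the inequality of Newman (1980). The first step is a weighted form of the classical one-dimensional Sobolev argument. It yields a bound of the type that Huber (1967) used for M-estimates, and we finish as he did. We have not found this way of obtaining the bound in the literature on the mode.

Apart from elementary analysis and probability, the proof uses only Lévy's continuity theorem, Slutsky's lemma and Lindeberg's theorem for independent variables.

## 2. Estimation of the Derivatives

Let $\{X_j\}_{j\ge1}$ be a strictly stationary real sequence with marginal density $f$. Write $\sigma(l,m)$ for the $\sigma$-field generated by the $X_j$ with $l\le j\le m$. Uniform mixing means that, for some numbers $\alpha(k)\downarrow0$ and all $m,k\ge1$,

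$$|P(A\cap B)-P(A)P(B)|\le\alpha(k)P(A),\qquad A\in\sigma(1,m),\quad B\in\sigma(m+k,\infty). \tag{1}$$

Let $a=a_n>0$ tend to $0$. The kernel estimate $f_n$ and its derivatives are

$$f_n^{(r)}(x)=\frac1{na^{r+1}}\sum_{j=1}^nK^{(r)}\Big(\frac{x-X_j}{a}\Big).$$

The following conditions are in force throughout:

(A) $\sum_{k\ge1}\alpha^{1/2}(k)<\infty$;

(B) $f$ is bounded and continuous;

(C) $K$ is a probability density with a bounded, square integrable derivative.

Being Lipschitz and integrable, $K$ is bounded, square integrable and tends to $0$ at $\pm\infty$. For the two theorems we also need:

(J) for each $j\ge2$, the pair $(X_1,X_j)$ has a bounded density $p_j$. The bound may depend on $j$.

For real or complex random variables, put $\|\eta\|=(E|\eta|^2)^{1/2}$ and $\operatorname{Cov}(\eta,\zeta)=E\eta\zeta-E\eta\,E\zeta$. Mixing enters only through the following inequality of Ibragimov (1962). We include its standard proof (Billingsley, 1968, pp. 170–171).

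**Lemma 1.** (a) If $\eta$ and $\zeta$ are square integrable and measurable with respect to $\sigma(1,m)$ and $\sigma(m+k,\infty)$ respectively, then

$$|\operatorname{Cov}(\eta,\zeta)|\le2\alpha^{1/2}(k)\,\|\eta\|\,\|\zeta\|.$$

(b) Let $C_0=1+4\sum_k\alpha^{1/2}(k)$. If $K^{(r)}$ exists and is bounded, then

$$\operatorname{Var}f_n^{(r)}(x)\le\frac{C_0}{na^{2r+1}}\int K^{(r)}(z)^2f(x-az)\,dz. \tag{2}$$

*Proof.* By approximation we may take $\eta=\sum u_i1_{A_i}$ and $\zeta=\sum v_j1_{B_j}$, where $\{A_i\}$ and $\{B_j\}$ are finite partitions. Put $d_{ij}=P(A_i\cap B_j)-P(A_i)P(B_j)$. Clearly $\sum_i|d_{ij}|\le2P(B_j)$. Grouping the terms by sign and using (1) gives $\sum_j|d_{ij}|\le2\alpha(k)P(A_i)$. Hence

$$\Big|\sum_{i,j}u_iv_jd_{ij}\Big|^2\le\sum_{i,j}|u_i|^2|d_{ij}|\,\sum_{i,j}|v_j|^2|d_{ij}|\le4\alpha(k)\|\eta\|^2\|\zeta\|^2 .$$

For (b), expand the variance, apply (a) to each covariance and change variables. ∎

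We next obtain the limiting variance and the limiting distribution of $f_n'(x)$ from a single estimate.

**Theorem 1.** Assume (A), (B), (C) and (J). Fix $x$ and put $v(x)=f(x)\int K'(z)^2dz$. Then $na^3\operatorname{Var}f_n'(x)\to v(x)$. If also $na\to\infty$, then

$$\sqrt{na^3}\,\big[f_n'(x)-Ef_n'(x)\big]\xrightarrow{D}N(0,v(x)).$$

*Proof.* Put $Y_j=a^{-1/2}K'((x-X_j)/a)$, so that $\sqrt{na^3}f_n'(x)=n^{-1/2}\sum_{j\le n}Y_j$. By dominated convergence,

$$EY_1^2=\int K'(z)^2f(x-az)\,dz\to v(x). \tag{3}$$

Fix $j\ge2$ and let $I$ be the indicator of $\{|X_j-x|\le\sqrt a\}$. Then

$$\|Y_1I\|^2\le2\sqrt a\,\sup p_j\int K'^2\to0,\qquad \|Y_j(1-I)\|^2\le\sup f\int_{|z|>a^{-1/2}}K'^2\to0,$$

and therefore

$$E|Y_1Y_j|\le\|Y_1I\|\,\|Y_j\|+\|Y_1\|\,\|Y_j(1-I)\|\to0. \tag{4}$$

The same argument, with $X_j$ replaced by an independent copy of $X_1$, gives $(E|Y_1|)^2\to0$. Define

$$c_n(k)=\min\Big\{2\alpha^{1/2}(k)EY_1^2,\ \ E|Y_1Y_{1+k}|+(E|Y_1|)^2\Big\}.$$

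The second entry tends to $0$ for each $k$, and the first supplies a summable majorant. Hence

$$\gamma_n:=\sum_{k\ge1}c_n(k)\to0. \tag{5}$$

Let $l<j$, and let $\eta,\zeta$ be measurable with respect to $\sigma(1,l)$ and $\sigma(j,\infty)$ respectively. Lemma 1(a) and the triangle inequality show that

$$|\operatorname{Cov}(\eta,\zeta)|\le c_n(j-l)\qquad\text{whenever }|\eta|\le|Y_l|\text{ and }|\zeta|\le|Y_j|. \tag{6}$$

In particular $|na^3\operatorname{Var}f_n'(x)-\operatorname{Var}Y_1|\le2\gamma_n$. Since $\operatorname{Var}Y_1\to v(x)$, the first assertion follows.

Now fix a real $t\neq0$ and put

$$\xi_j=e^{itY_j/\sqrt n}-1,\qquad W_0=1,\qquad W_j=W_{j-1}(1+\xi_j),\qquad\lambda=1+E\xi_1 .$$

Then $EW_j-\lambda EW_{j-1}=\operatorname{Cov}(W_{j-1},\xi_j)$ and $W_{j-1}=1+\sum_{l<j}W_{l-1}\xi_l$. Substitute the second equation into the covariance, multiply by $\lambda^{n-j}$ and sum over $j$:

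$$EW_n-\lambda^n=\sum_{1\le l<j\le n}\lambda^{n-j}\operatorname{Cov}(W_{l-1}\xi_l,\ \xi_j). \tag{7}$$

Here $|\lambda|\le1$, $|W_{l-1}|=1$ and $|\xi_j|\le|tY_j|/\sqrt n$. So (5) and (6) give

$$|EW_n-\lambda^n|\le t^2\gamma_n\to0 .$$

The number $EW_n$ is the characteristic function of $n^{-1/2}\sum_{j\le n}Y_j$ at $t$, and $\lambda^n$ is that of the same sum formed from independent copies of $Y_1$. Centering multiplies both by the same factor of modulus one. It therefore suffices to treat independent summands.

In that case the centered summands are bounded by $2\sup|K'|/\sqrt{na}\to0$, and their variances add up to $\operatorname{Var}Y_1\to v(x)$. By Lindeberg's theorem, these two facts imply convergence to $N(0,v(x))$. When $v(x)=0$, Chebyshev's inequality suffices. ∎

**Remark 1.** This contains Theorems 1 and 2 of Abdulal (1986). There $f'$ is bounded, which gives (B). Also $K'$ is bounded and $zK'(z)\to0$ as $|z|\to\infty$, which gives (C). Finally $\sum_j|p_j(x,y)-f(x)f(y)|$ is bounded, which gives (J). The condition on block lengths imposed there is not needed.

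## 3. Estimation of the Mode

Suppose that $f$ attains its maximum at a single point $\theta$. The estimate $f_n$ is a differentiable density that vanishes at $\pm\infty$, so it also attains its maximum. Let $\theta_n$ be any measurable maximizer; then $f_n'(\theta_n)=0$.

Put $D=f_n-Ef_n$. Bounded derivatives of $K$ may be taken under the expectation, so $ED^{(r)}(x)^2=\operatorname{Var}f_n^{(r)}(x)$ for the orders $r$ used below. Both of the following lemmas come from integrating the derivative of a square and applying (2).

**Lemma 2.** If $f$ is uniformly continuous and $na^3\to\infty$, then $\theta_n\xrightarrow{P}\theta$.

*Proof.* Since $D$ vanishes at $-\infty$, we have $D(x)^2\le\int2|DD'|\le\int(D^2+D'^2)$. Integrating (2) over $x$ gives

$$E\sup_xD(x)^2\le\frac{C_0}{na}\int K^2+\frac{C_0}{na^3}\int K'^2\to0 .$$

Also $Ef_n(x)=\int K(z)f(x-az)\,dz\to f(x)$ uniformly, by uniform continuity. As in Parzen (1962), the inequality $f_n(\theta_n)\ge f_n(\theta)$ now yields

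$$0\le f(\theta)-f(\theta_n)\le2\sup|f_n-f|\xrightarrow{P}0 .$$

A uniformly continuous density vanishes at $\pm\infty$. Hence $\sup_{|x-\theta|\ge\varepsilon}f(x)<f(\theta)$ for every $\varepsilon>0$, and the lemma follows. ∎

For the rest of the paper we assume:

(D) $K''$ exists and is bounded and continuous. Moreover, either $na^6\to\infty$, or $\int K''^2<\infty$ and $na^5\to\infty$.

Put

$$b=\sqrt{na^3},\qquad Z(t)=b\,D'(\theta+t/b).$$

The next lemma takes the place of the uniform convergence of $f_n''$.

**Lemma 3.** Under (A)–(D), $\|Z(0)\|$ is bounded in $n$, and there are random variables $\Delta_n\xrightarrow{P}0$ such that

$$|Z(t)-Z(0)|\le\Delta_n(1+|t|)\qquad\text{for all real }t\text{ simultaneously.} \tag{8}$$

*Proof.* Note that $Z'(u)=D''(\theta+u/b)$ and $\int f(x-az)\,dz=1/a$. By (2), for every $u$,

$$\|Z(u)\|^2\le C_0\sup f\int K'^2=:M^2,$$

$$\|Z'(u)\|^2\le C_0\min\Big\{\frac{\sup K''^2}{na^6},\ \frac{\sup f\int K''^2}{na^5}\Big\}=:\varepsilon_n^2 ,$$

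and $\varepsilon_n\to0$ by (D). Let $R=Z-Z(0)$, so that $R(t)^2=\int_0^t2R(u)Z'(u)\,du$. Since $u^2\le t^2$ on the range of integration,

$$\frac{R(t)^2}{1+t^2}\le\int_{-\infty}^{\infty}\frac{2|R(u)Z'(u)|}{1+u^2}\,du=:\Delta_n^2 .$$

By the Cauchy–Schwarz inequality, $E|R(u)Z'(u)|\le2M\varepsilon_n$. Hence $E\Delta_n^2\le4\pi M\varepsilon_n\to0$. ∎

**Theorem 2.** Let $\{X_j\}$ be a stationary uniform mixing sequence. Assume (A)–(D), (J) and the following:

(i) $K$ is symmetric and $\int z^2K(z)\,dz<\infty$;

(ii) $f$ has three bounded derivatives and a unique mode $\theta$, with $f''(\theta)<0$;

(iii) $na_n^7\to0$.

Then

$$\sqrt{na_n^3}\,(\theta_n-\theta)\xrightarrow{D}N(0,V),\qquad V=\frac{f(\theta)}{f''(\theta)^2}\int K'(z)^2\,dz .$$

*Proof.* We have $Ef_n'(x)=\int K(z)f'(x-az)\,dz$ and $\int zK(z)\,dz=0$. By Taylor's formula,

$$\beta_n:=b\,\sup_x|Ef_n'(x)-f'(x)|\le\tfrac12\sqrt{na^7}\,\sup|f'''|\int z^2K(z)\,dz\to0 .$$

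Let $T=b(\theta_n-\theta)$. Since $f'(\theta)=0$, Lemma 2 gives

$$bf'(\theta_n)=H_nT,\qquad H_n=\int_0^1f''\big(\theta+s(\theta_n-\theta)\big)\,ds\xrightarrow{P}f''(\theta).$$

The equation $f_n'(\theta_n)=0$ reads

$$Z(T)+b\,(Ef_n')(\theta_n)=0, \tag{9}$$

where the function $Ef_n'$ is evaluated at $\theta_n$. Thus $|Z(T)+H_nT|\le\beta_n$. Taking $t=T$ in (8), we get

$$|f''(\theta)T+Z(0)|\le\delta_n(1+|T|),\qquad\delta_n=\beta_n+\Delta_n+|H_n-f''(\theta)|\xrightarrow{P}0 . \tag{10}$$

With probability tending to one, $\delta_n\le|f''(\theta)|/2$, and then (10) gives $|T|\le1+2|Z(0)/f''(\theta)|$. So $T$ is bounded in probability, and (10) becomes

$$T=-\frac{Z(0)}{f''(\theta)}+o_P(1). \tag{11}$$

By Theorem 1, $Z(0)\xrightarrow{D}N(0,v(\theta))$. Slutsky's lemma completes the proof. ∎

**Remark 2.** We check that Theorem 2 contains Theorem 3 of Abdulal (1986). That statement has three misprints.

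- The norming $na_n^3$ should be $\sqrt{na_n^3}$, as in the last line of its proof.
- The denominator of $V$ should be squared. As printed, $V$ is negative.
- The limit of $na_n^6$ should be $\infty$ rather than $0$, as its condition (6) and its example $a_n=n^{-11/75}$ show.

The statement includes (A), the symmetry of $K$ and our (iii). It also assumes $\int t^2|\hat K(t)|\,dt<\infty$ and $\int|t|^3|\hat f(t)|\,dt<\infty$, where the hat denotes the characteristic function. Hence $K$ has two, and $f$ has three, bounded continuous derivatives. Since $|\hat K|\le1$, Plancherel's identity gives $\int K'^2<\infty$. Thus (B), (C) and the first alternative of (D) hold.

The uniqueness of $\theta$ and the inequality $f''(\theta)<0$ are part of the setting described just before that theorem. The remaining two hypotheses are used in its proof. Its equation (26) requires $\int z^2K(z)\,dz<\infty$, and its equation (27) invokes its Theorem 1, whose condition (v) implies (J).

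The lemmas of that paper on uniform convergence of the derivatives and on almost sure convergence are not needed here, and we do not reprove them.

**Remark 3.** Theorem 2 fails if either of these last two hypotheses is deleted. In both examples take $a_n=n^{-11/75}$.

(a) *Condition (J).* Let $f$ and $K$ be standard normal densities. According to independent tosses of a fair coin, let $X_{j+1}$ either equal $X_j$ or be a fresh draw from $f$. Then (1) holds with $\alpha(k)=2^{-k}$.

Given the tosses, $\sum_{j\le n}Y_j$ is a sum of independent copies of $Y_1$ weighted by the run lengths $L_i$. Complete runs are geometric, with mean $2$ and second moment $6$. So almost surely $n^{-1}\sum L_i^2\to3$ and $\max L_i=O(\log n)$. Lindeberg's theorem, applied conditionally, gives $Z(0)\xrightarrow{D}N(0,3v(\theta))$. The proof of (11) did not use (J), so $T$ has the limit $N(0,3V)$.

(b) *The second moment of $K$.* Take independent observations and $K(z)=1/(\pi(1+z^2))$. Let $f=g+h$, where $g$ and $h$ are nonnegative, nonzero and infinitely differentiable, with disjoint compact supports. Choose $g$ even, with a unique nondegenerate maximum at $0$. Choose $h$ supported in $(0,\infty)$, with $\sup h<g(0)$. Then $\theta=0$ and

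$$\frac{Ef_n'(0)}{a}=\frac1\pi\int\frac{h'(u)}{a^2+u^2}\,du\to\frac2\pi\int\frac{h(u)}{u^3}\,du>0 .$$

Hence $bEf_n'(0)\to\infty$. On the other hand, (8) and (9) give

$$bEf_n'(0)\le|Z(0)|+\Delta_n(1+|T|)+|T|\sup|f''| ,$$

so $|T|\to\infty$ in probability.
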